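# A sharp noise threshold for the Hellinger distance matching model

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen showed that the Hellinger distance (HD) matching model is at least as accurate as kernel correlation (KC) under infinitesimal noise, and less sensitive to one distant outlier of infinitesimal weight. We carry out this comparison at finite noise and finite contamination. We assume $n$ points at mutual distance at least $\Delta$, Gaussian noise, a kernel scale proportional to $\Delta$, and a smooth transformation family of bounded leverage. The estimators are maximizers in a fixed neighborhood of the true transformation. For translations, rigid motions, and affine maps of well-spread sets in two or three dimensions, the HD estimator is asymptotically as accurate as least squares with known correspondences whenever the noise level stays below $(\sqrt3-1)\Delta/\sqrt{\log n}$ by a fixed factor. This range includes noise levels at which the correspondence cannot always be recovered. In dimension at least two the constant $\sqrt3-1$ is sharp: above it, there are point sets on which KC is better by a power of $n$. Our error bound also allows missing points and adversarial outliers.

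**Keywords** Hellinger distance · Kernel correlation · Unbalanced mass transport · Point set registration · Mean square error

## 1 Introduction

Aligning two point sets is a basic step in medical imaging, tracking and shape analysis. One is given a model set $X$ and a scene set $Y$ in $\mathbb R^N$, and neither the transformation nor the correspondence between them is known. A good method should estimate the transformation accurately under noise and should tolerate outliers and missing points.

The iterative closest point method [1] and robust point matching [5] alternate between the correspondence and the transformation. The kernel correlation (KC) method [17, 13] avoids correspondences and compares sums of Gaussians. Chen [2] introduced the Hellinger distance (HD) model, in which the kernel correlation is weighted by two matching matrices. In later terminology, these matrices form a semi-coupling [4], and the model minimizes the Gaussian Hellinger–Kantorovich distance [15]. Kernel and unbalanced transport objectives both remain in use for registration [7, 18].

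The main result of [2] compares the HD and KC models at the same kernel scale. For a fixed point set and noise tending to zero, the mean square error (MSE) of HD is to leading order at most that of KC, for translations, rotations and affine maps. For one outlier of vanishing weight, the influence function of HD decays with twice the exponent. Both arguments require every true pair to be matched correctly.

Later work has developed in two directions. García Trillos, Jaffe and Sen [10] and Jaffe et al. [12] built an optimality theory for the response of an estimator to added noise, which is again infinitesimal. At finite noise, conditions for recovering the correspondence are known for separated points [6, 9] and for random points [14, 8]; a condition for deformed point sets is given in [3]. We know of no result that gives the MSE of the HD estimator at finite noise, or that says how far the comparison in [2] extends.

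This paper answers both questions for separated point sets. Let the separation be $1$, let $s$ be the noise level, and fix the kernel scale. Under assumptions (A1)–(A3) below, and for maximizers near the true transformation, we prove the following.

- (i) The HD estimator satisfies an error bound that is uniform in $n$, in the point set and in the outliers (Theorem 1).
- (ii) For rigid motions, and for affine maps of well-spread sets with $N\le3$, HD asymptotically attains the MSE of least squares with known correspondences as long as $s^2\log n$ stays below $4-2\sqrt3\approx0.536$. It is then asymptotically at least as accurate as KC (Corollary 1). In the worst case, the closest point property used in [2] fails at $1/8$, and exact recovery of the correspondence fails at $1/4$.
- (iii) For $N\ge2$ the constant $4-2\sqrt3$ cannot be improved. Above it, the inequality of [2] is reversed by a power of $n$ on suitable point sets (Theorem 3).

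We expand the estimating equation in clusters of one, two and three points, in the spirit of cluster expansions in statistical mechanics and of Hoeffding's decomposition [11]. Wrong links between two points are numerous, but on average they exert no force and no torque. The first systematic error comes from three points, and the smallest noise energy that couples three points is $4-2\sqrt3$.

Section 2 sets up the model and states two properties of matching pairs. Section 3 compares the two estimators, and Section 4 discusses the scope of the results. The longer proofs are in the appendices.

### 1.1 General notations

- $|\cdot|$: Euclidean norm, operator norm or cardinality. $\|\cdot\|_F$: Frobenius norm.
- $[w]_+=\max(w,0)$, and $\mathrm{MSE}(\hat\theta)=\mathbb E|\hat\theta|^2$, since the true parameter will be $0$.
- $K(u)=\exp(-|u|^2/\sigma^2)$ and $K_{kl}=K(x_k-y_l)$, where $\sigma$ is the kernel scale.
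- $\gamma_2=(2-\sqrt2)^2\approx0.343$ and $\gamma_3=(\sqrt3-1)^2\approx0.536$.
- $\epsilon\in(0,1/50]$: an arbitrary fixed number.
- $C,c,s_0$ and the constants in $O(\cdot)$: positive numbers depending only on $N,\sigma,\epsilon$ and on $p,L,\rho$ below. They never depend on $n$, $X$, $s$ or the outliers.

## 2 Problem formulation

Matching matrices are nonnegative matrices $\mu^+,\mu^-$ with $\sum_l\mu^+_{kl}=1$ and $\sum_k\mu^-_{kl}=1$. The two similarities are

$$
E_{HD}(X,Y)=\max_{\mu^+,\mu^-}\sum_{k,l}\pi_{kl},\quad \pi_{kl}=\sqrt{\mu^+_{kl}\mu^-_{kl}}\,K_{kl},\qquad \mathrm{KC}(X,Y)=\sum_{k,l}K_{kl}.
$$

We call $\pi$ the *plan*. As in [2], we replace $X$ by its true image, so that the true transformation is the identity. We take the separation as the unit of length.

**(A1)** $X=\{x_1,\dots,x_n\}$, $n\ge2$, and $|x_i-x_j|\ge1$ for $i\ne j$.

**(A2)** The maps $x_i(\theta)=T_\theta(x_i)$ are $C^3$ on the unit ball of $\mathbb R^p$, with $x_i(0)=x_i$. Their derivatives of orders $1,2,3$ are bounded by $L$. With $G_i(\theta)=Dx_i(\theta)$ and $G_i=G_i(0)$, the parameter is normalized by $\frac1n\sum_iG_i^\top G_i=I$.

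**(A3)** $y_i=x_i+\xi_i$, where the $\xi_i$ are independent $Normal(0,s^2I)$ vectors and $0<s\le1$. The nonempty scene set $Y$ is obtained by deleting the points $y_i$, $i\in I_0$, and adding a finite collection $Z$ of outliers. Both may depend on the noise. For a deterministic number $m$,

$$
|I_0|+\sum_{z\in Z}\exp\big(-(2-\epsilon)\,\mathrm{dist}(z,X)^2/\sigma^2\big)\le m. \tag{1}
$$

To first order, $|\theta|$ is the root mean square displacement of $X$, and $L$ bounds the leverage of a single point. The *strain* of the family is

$$
\omega=\max_{i\ne j}\frac{|(G_i-G_j)^\top(x_i-x_j)|}{|x_i-x_j|^2}\le2L.
$$

**Remark 1** Translations satisfy (A2) with $L=1$ for every $X$. Translations and rigid motions have $\omega=0$, because infinitesimal rotations are skew-symmetric.

Let $\bar x$ be the centroid and $R_X=\max_i|x_i-\bar x|$. Call $X$ *well spread* if its covariance matrix is at least $\kappa R_X^2I$, for a fixed $\kappa>0$. Write affine maps as $x+A(x-\bar x)+t$, and rigid motions as $\bar x+e^A(x-\bar x)+t$ with $A$ skew. Then $|\theta|^2\ge\kappa R_X^2\|A\|_F^2+|t|^2$. Since $R_X\ge1/2$ and $n\le(4R_X)^N$, both families satisfy (A2) with $L$ depending only on $\kappa$, and $\omega\le4\kappa^{-1/2}n^{-1/N}$.

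Fix $\rho\in(0,\rho_0]$, where $\rho_0\le\min(1,1/(4L))$ is a small constant depending only on $N,p,L,\sigma,\epsilon$. The estimators $\theta_{HD}$ and $\theta_{KC}$ are measurable maximizers, over $|\theta|\le\rho$, of

$$
\Phi(\theta)=E_{HD}(T_\theta X,Y)\quad\text{and}\quad F(\theta)=2\,\mathrm{KC}(T_\theta X,Y)-\mathrm{KC}(T_\theta X,T_\theta X).
$$

Global maximizers are discussed in Section 4. Our benchmark is the linearized least squares estimator with known correspondences,

$$
\theta_{LS}=\frac1n\sum_iG_i^\top\xi_i,\qquad \mathrm{MSE}(\theta_{LS})=\frac{ps^2}{n}.
$$

This value is the Cramér–Rao bound for labelled data without outliers.

Given an optimal plan for $(T_\theta X,Y)$, define the *score*

$$
S(\theta)=\sum_{k,l}\pi_{kl}\,G_k(\theta)^\top\big(y_l-x_k(\theta)\big),
$$

where $l$ runs over all of $Y$. If the matching matrices are frozen, the similarity becomes a smooth function of the parameter. It lies below $\Phi$, touches it at $\theta$, and has gradient $2S(\theta)/\sigma^2$ there. Hence

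$$
\theta_{HD}\cdot S(\theta_{HD})\ge0,\qquad S(\theta_{HD})=0\ \text{ if }|\theta_{HD}|<\rho. \tag{2}
$$

### 2.1 Properties of matching pairs

Put $r_i=|y_i-x_i|$ and

$$
w_{ij}=r_i^2+r_j^2-2|x_i-y_j|^2,\qquad\text{so that}\quad K_{ij}^2=K_{ii}K_{jj}e^{w_{ij}/\sigma^2}.
$$

A positive $w_{ij}$ means that the wrong link $(x_i,y_j)$ is profitable. Following the duality in [2], call positive numbers $(a_k,b_l)$ *feasible* if $a_kb_l\ge K_{kl}^2$ for all $k,l$. Their *value* is $\frac12\sum_ka_k+\frac12\sum_lb_l$.

The first property describes the problem with two points on each side.

**Lemma 1** *Consider a positive kernel matrix indexed by $\{i,j\}^2$, with $w_{ij},w_{ji}$ defined by the last identity.*

*(a) There is a feasible $(a,b)$ whose value is the maximal similarity, and which satisfies*

$$
a_j\ge K_{jj}e^{-[w_{ij}]_+/\sigma^2},\qquad b_i\ge K_{ii}e^{-[w_{ij}]_+/\sigma^2},
$$

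*as well as the same inequalities with $i,j$ exchanged.*

*(b) If $K_{ii}K_{jj}\ne K_{ij}K_{ji}$, the optimal plan is unique. As a function of $(\log K_{kl})$, it is Lipschitz on bounded subsets of each of the two half-spaces so defined. It is diagonal if $w_{ij},w_{ji}<0$.*

The second property gives the noise energy needed to create wrong links.

**Lemma 2** *Assume (A1). For distinct $i,j,k$, let $Q=r_i^2+r_j^2+r_k^2$ and $\lambda_0=(\sqrt3-1)/2$. Then*

$$
w_{ij}\le(1+\sqrt2)(r_i^2+r_j^2-\gamma_2), \tag{3}
$$

$$
\max(w_{ij}+w_{jk},\ w_{ij}+w_{ik})\le3\,(Q-5/9), \tag{4}
$$

$$
w_{ij}+w_{kj}\le(1+\sqrt3)(Q-\Gamma_j), \tag{5}
$$

*where*

$$
\Gamma_j=\frac{\gamma_3}{\sqrt3}\big(\lambda_0|x_i-x_j|^2+\lambda_0|x_k-x_j|^2+|x_i-x_k|^2\big)\ge\gamma_3.
$$

*Equality in (5) requires $r_i=r_k=0$ and $y_j=(\lambda_0x_j+x_i+x_k)/(\lambda_0+2)$.*

The proofs are in A.2 and A.3. Note that $\gamma_3<5/9<2\gamma_2$. Thus the cheapest way to couple three points is to push one vertex of an equilateral triangle toward the opposite side.

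## 3 Performance comparison between the KC and HD models

### 3.1 MSE analysis

**HD model.** Our main estimate is proved in B.1 and B.2.

**Theorem 1** *Under (A1)–(A3),*

$$
\mathbb E|\theta_{HD}-\theta_{LS}|^2\le C\Big(\frac{s^4}{n}+\frac{m^2}{n^2}+e^{-(\gamma_3-\epsilon)/s^2}+\omega^2e^{-(\gamma_2-\epsilon)/s^2}\Big).
$$

*The same bound holds for any measurable choice of a zero of the score in the ball $|\theta|\le\rho$.*

**KC model.** Define

$$
J_j=-2\sum_iG_i^\top\nabla^2K(x_i-x_j),\qquad H=\sum_jJ_jG_j.
$$

The next result is proved in B.3.

**Theorem 2** *Assume (A1)–(A3) with $m=0$ and $s\le s_0$. Then $H$ is positive definite and*

$$
\mathrm{MSE}(\theta_{KC})=(1+O(s))\Big(\frac{(p+\chi)s^2}{n}+|\bar\theta|^2\Big),
$$

*where $\chi=n\sum_j\|H^{-1}J_j-G_j^\top/n\|_F^2\le C$, and $\bar\theta$ is a deterministic vector with $|\bar\theta|\le Cs^2\omega$.*

**Corollary 1** *Assume (A1)–(A3) with $s\le s_0$ and $m\le s^2\sqrt n$. Suppose that either*

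- *(i) $\omega\le Ln^{-1/3}$ and $s^2\log n\le\gamma_3-2\epsilon$, or*
- *(ii) $s^2\log n\le\gamma_2-2\epsilon$.*

*Then $\mathrm{MSE}(\theta_{HD})=(1+O(s))\,ps^2/n$. If $m=0$, then also*

$$
\mathrm{MSE}(\theta_{HD})\le(1+Cs)\,\frac{p}{p+\chi}\,\mathrm{MSE}(\theta_{KC}).
$$

*Proof* In both cases $e^{-(\gamma_3-\epsilon)/s^2}\le n^{-1}e^{-\epsilon/s^2}\le Cs^4/n$. In case (ii), the last term of Theorem 1 is bounded in the same way. In case (i), we have $n^{1/3}\le e^{\gamma_3/(3s^2)}$, so that term is at most

$$
L^2n^{-1}e^{-(\gamma_2-\gamma_3/3-\epsilon)/s^2}\le Cs^4/n.
$$

Hence $\mathbb E|\theta_{HD}-\theta_{LS}|^2\le Cs^4/n$. The triangle inequality in $L^2$ and Theorem 2 finish the proof. □

By Remark 1, the strain condition in (i) holds for translations and rigid motions. After enlarging $L$, it also holds for affine maps of well-spread sets when $N\le3$. Case (ii) covers every family satisfying (A2), including non-rigid ones.

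**Remark 2** Fix $X$, take $m=0$, and let $s\to0$. The limiting covariances of $\theta_{HD}/s$ and $\theta_{KC}/s$ are $I/n$ and the matrix (13) in B.3, which dominates $I/n$. This recovers the local MSE inequalities of [2]. Our expression for KC differs from the one there, because it includes the first-order variation of the weights $K_{ij}$ with the noise.

**Remark 3** Let $X$ consist of $n/2$ distant pairs of points at distance $1$, and let $s\to0$. In a given pair, the closest point property fails with probability $e^{-(1+o(1))/(8s^2)}$. The exchanged labelling has the larger likelihood with probability $e^{-(1+o(1))/(4s^2)}$. So for $s^2\log n\ge1/4+\epsilon$ and uniformly random labels, even the Bayes rule fails to recover the correspondence with probability tending to one. Both ranges in Corollary 1 extend beyond $1/4$.

The constant $\gamma_3$ is optimal, as shown in B.4.

**Theorem 3** *Let $N\ge2$, and consider translations, rigid motions or affine maps. For every $s\le s_0$ and $n\ge n_0(N)$, there is a well-spread set $X$ satisfying (A1) and (A2), with $\kappa$ and $L$ depending only on $N$, such that for $m=0$,*

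$$
\mathrm{MSE}(\theta_{HD})\ge c\,e^{-(\gamma_3+\epsilon)/s^2},\qquad \mathrm{MSE}(\theta_{KC})\le Cs^2/n.
$$

*In particular, if $s^2\log n\ge\gamma_3+2\epsilon$, then $\mathrm{MSE}(\theta_{HD})\ge c\,n^{\epsilon}\,\mathrm{MSE}(\theta_{KC})$.*

### 3.2 Robustness against outliers

Theorem 1 treats noise and outliers together. To isolate the effect of the outliers, we now remove the noise.

**Corollary 2** *Assume (A1), (A2) and (1), and let all $\xi_i=0$. Then $|\theta_{HD}|\le Cm/n$. In particular, if no point is missing, any $n_o$ outliers at distance at least $d\ge1$ from $X$ give*

$$
|\theta_{HD}|\le C\,\frac{n_o}{n}\,e^{-(2-\epsilon)d^2/\sigma^2}.
$$

*For translations and every $X$, some placement of these outliers gives*

$$
|\theta_{KC}|\ge\min\Big(\rho,\ c\,\frac{n_o}{n}\,e^{-(1+\epsilon)d^2/\sigma^2}\Big).
$$

*Proof* HD model: Lemma 3 in B.1, with $\xi=0$ and $\tau=1/2$, gives $S(\theta)/n=-\theta+O(m/n+|\theta|^2)$. Now apply (2).

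KC model: take a unit vector $e$, let $x_*$ maximize $e\cdot x_i$, and put all outliers at $x_*+de$. The true points contribute $O(n|\theta|)$ to $e\cdot\nabla F(\theta)$. Every outlier term contributes a positive amount, and the terms involving $x_*$ contribute at least $c\,n_oe^{-(d+\rho)^2/\sigma^2}$. At an interior maximizer the contributions sum to zero, which gives the bound. □

So the doubling of the exponent, found in [2] for one infinitesimal outlier, persists up to $\epsilon$ for any number of outliers of full weight.

## 4 Discussions and conclusion

Passing from the ball $|\theta|\le\rho$ to a larger parameter set needs an assumption, since $X$ may be nearly symmetric. It suffices that

$$
E_{HD}(T_\theta X,X)\le(1-\kappa')n\quad\text{for }|\theta|>\rho,
$$

with a fixed $\kappa'>0$. Indeed, the Lipschitz continuity of $K$ and the Cauchy–Schwarz inequality give

$$
\Phi(\theta)\le E_{HD}(T_\theta X,X)+C\Big(n\sum_ir_i^2\Big)^{1/2}+(n|Z|)^{1/2},
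$$

while $\Phi(0)\ge n-|I_0|-\sum_ir_i^2/\sigma^2$. Suppose that $s$ and $(|I_0|+|Z|)/n$ are small in terms of $\kappa'$, $N$ and $\sigma$. Then every global maximizer of $\Phi$ lies in the ball, except with probability $e^{-c'n/s^2}$ for some $c'>0$.

The threshold is a worst-case statement over separated sets at a fixed kernel scale, and our constants are not uniform in $\sigma$. It describes the HD estimator and is not a limit for all methods. For example, the difference of centroids is efficient for translations without outliers at every noise level. We do not claim that the constant $\gamma_2$ in Corollary 1(ii) is sharp.

### 4.1 Conclusion

Under (A1)–(A3), the advantage of HD over KC does not require a correct correspondence. For rigid motions in dimension at least two, it holds asymptotically up to the noise level $(\sqrt3-1)/\sqrt{\log n}$, and in the worst case no further.

## A Mathematical properties

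### A.1 Duality

We use the weak duality of [2, A.3], keeping its remainder. For feasible $(a,b)$ and any matching matrices,

$$
\begin{aligned}
\frac12\sum_ka_k+\frac12\sum_lb_l-\sum_{k,l}\pi_{kl}
&=\sum_{k,l}\Big(\frac{a_k\mu^+_{kl}+b_l\mu^-_{kl}}2-\pi_{kl}\Big)\\
&\ge\sum_{k,l}\Big(1-\frac{K_{kl}}{\sqrt{a_kb_l}}\Big)\frac{a_k\mu^+_{kl}+b_l\mu^-_{kl}}2\ \ge0,
\end{aligned}\tag{6}
$$

by the inequality of arithmetic and geometric means.

Call $(k,l)$ *tight* if $a_kb_l=K_{kl}^2$. If the left side of (6) vanishes, then $\pi$ is supported on tight entries and $\pi_{kl}=a_k\mu^+_{kl}=b_l\mu^-_{kl}$. Its row sums are then $a_k$ and its column sums are $b_l$. Conversely, any nonnegative $\pi$ with these sums and this support is an optimal plan: take $\mu^+_{kl}=\pi_{kl}/a_k$ and $\mu^-_{kl}=\pi_{kl}/b_l$.

Also, $E_{HD}$ is at least the sum of the similarities of disjoint subproblems. To see this, use their optimal matrices and assign the remaining masses arbitrarily.

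### A.2 The two-point problem: proof of Lemma 1

For the construction, exchange the columns if necessary, so that $K_{ii}K_{jj}\ge K_{ij}K_{ji}$. This means $w_{ij}+w_{ji}\le0$. If both numbers are nonpositive, take $a_k=b_k=\pi_{kk}=K_{kk}$ and a diagonal plan.

Otherwise, say $w=w_{ij}/\sigma^2>0$. Choose $\alpha,\beta>0$ with $\alpha+\beta=w$ and $K_{ii}\sinh\alpha=K_{jj}\sinh\beta$. Explicitly,

$$
e^{2\alpha}=\frac{K_{ii}+K_{jj}e^{w}}{K_{ii}+K_{jj}e^{-w}}.
$$

Set

$$
a_i=K_{ii}e^{\alpha},\quad b_i=K_{ii}e^{-\alpha},\quad a_j=K_{jj}e^{-\beta},\quad b_j=K_{jj}e^{\beta}. \tag{7}
$$

The entries $(i,i),(j,j),(i,j)$ are tight, and $a_jb_i=K_{ii}K_{jj}e^{-w}\ge K_{ji}^2$. By A.1, the plan

$$
\pi_{ii}=b_i,\quad \pi_{jj}=a_j,\quad \pi_{ij}=a_i-b_i=b_j-a_j,\quad \pi_{ji}=0
$$

is optimal. Its value is $K_{ii}\cosh\alpha+K_{jj}\cosh\beta$.

If $w_{ij}+w_{ji}<0$, some entry is not tight, so the row and column sums determine the plan. The formulas are smooth in $(\log K_{kl})$ and agree with the diagonal plan at $w=0$. This proves (b).

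For (a), return to the original labels and suppose $a_j<K_{jj}$. Then $b_j>K_{jj}>a_j$, so

$$
a_i-b_i=\pi_{ij}-\pi_{ji}=b_j-a_j>0.
$$

Hence $(i,j)$ is tight and $a_i>\sqrt{a_ib_i}\ge K_{ii}$. Therefore

$$
a_j\ge K_{jj}^2/b_j=K_{jj}^2a_i/K_{ij}^2\ge K_{jj}e^{-w_{ij}/\sigma^2}.
$$

The bound for $b_i$ follows by transposition. □

### A.3 The cost of wrong links: proof of Lemma 2

For positive weights $\lambda_l$ with sum $\Lambda$,

$$
\sum_l\lambda_l|y-x_l|^2\ge\Lambda^{-1}\sum_{l<l'}\lambda_l\lambda_{l'}|x_l-x_{l'}|^2,
$$

with equality only when $y$ is the weighted centroid. Taking $y=y_j$ and weights $(\lambda,1)$ on $(x_j,x_i)$ gives

$$
w_{ij}\le r_i^2+(1+2\lambda)r_j^2-\frac{2\lambda}{1+\lambda}.
$$

The choice $\lambda=1/\sqrt2$ gives (3). For the first sum in (4), use $\lambda=1/2$ for $w_{ij}$ and $\lambda=1$ for $w_{jk}$. For the second sum, use $\lambda=1$ twice.

Finally, take weights $(\lambda_0,1,1)$ on $(x_j,x_i,x_k)$. Since $2(1+\lambda_0)=1+\sqrt3$ and $(\lambda_0+1)(\lambda_0+2)=\sqrt3/\gamma_3$, we get

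$$
w_{ij}+w_{kj}\le r_i^2+r_k^2+(1+\sqrt3)(r_j^2-\Gamma_j).
$$

This gives (5) and its equality case. The bound $\Gamma_j\ge\gamma_3$ follows from $2\lambda_0+1=\sqrt3$. □

## B Proofs

### B.1 Expansion of the score

Let $\delta=\epsilon/2$. Distinct indices $i,j$ are *neighbors* if $|x_i-x_j|\le2$, and *coupled* if $\max(w_{ij},w_{ji})>-\delta$. By (3), a coupled pair has $r_i^2+r_j^2>\gamma_2-\delta$. An index $k$ is *noisy* if

$$
\sum_{l:\,|x_l-x_k|\le5}r_l^2>\gamma_3-\delta.
$$

These notions refer to $\theta=0$ and to all $n$ points $y_i$, deleted or not. By (A1), a ball of radius $5$ contains at most $C$ points of $X$.

The score of a single true pair is

$$
\phi_i(\theta)=G_i(\theta)^\top f(y_i-x_i(\theta)),\qquad f(u)=uK(u).
$$

For neighbors $i,j$, put $q_{ij}=(x_i-x_j)\cdot(y_i-y_j)$. Then $\log(K_{ii}K_{jj}/(K_{ij}K_{ji}))=2q_{ij}/\sigma^2$. We assume $q_{ij}\neq0$, which holds almost surely.

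Let $\psi_{ij}$ be the score at $\theta=0$ of the two-point problem on $\{i,j\}$, minus $\phi_i(0)+\phi_j(0)$. Both $\phi_i$ and $\psi_{ij}$ are bounded by $C$. By Lemma 1(b), $\psi_{ij}=0$ unless $i,j$ are coupled. Summing over unordered pairs of neighbors, set

$$
U=\frac1n\sum_iG_i^\top\big(f(\xi_i)-\xi_i\big)+\frac1n\sum\psi_{ij},\qquad V=\frac1n\sum_ir_i.
$$

Fix $\tau\in(0,1)$. Let $P$ be the number of coupled pairs of neighbors. Let $D$ be the number of noisy indices plus the number of pairs of neighbors with $|q_{ij}|\le\tau$.

**Lemma 3** *For every $|\theta|\le\rho_0$ and every optimal plan,*

$$
\Big|\frac{S(\theta)}n-(\theta_{LS}+U-\theta)\Big|\le C\,\frac{D+m}{n}+C|\theta|\Big(|\theta|+V+\frac{P}{n\tau}\Big),
$$

*where $C$ does not depend on $\tau$ and does not grow when $\rho_0$ is decreased.*

*Proof* **Step 1: blocks.** Call an index *regular* if it is neither noisy nor deleted. Two coupled regular indices are neighbors: if $w_{ij}>-\delta$, then $|x_i-y_j|$ and $r_j$ are both at most $\sqrt{\gamma_3}<1$.

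A regular index cannot be coupled to two other regular indices. Otherwise the three would have $Q\le\gamma_3-\delta$, while one of the sums in (4) or (5), suitably labelled, would exceed $-2\delta$. Lemma 2 excludes this. So coupling partitions the regular indices into *blocks* of size one or two.

Let $k,l$ lie in different blocks, with partners $k',l'$ if these exist. Write $w(\theta)$ for $w$ computed from the points $x_i(\theta)$. We claim that

$$
[w_{k'k}(\theta)]_++w_{kl}(\theta)+[w_{ll'}(\theta)]_+\le-\delta/2, \tag{8}
$$

where terms with absent partners are omitted.

If $|x_k-x_l|>3$, then all residuals $|y_i-x_i(\theta)|$ involved are at most $1$, and $|x_k(\theta)-y_l|\ge2$. The left side is then at most $6-8$.

If $|x_k-x_l|\le3$, all model points involved lie within distance $5$ of $x_k$. The two partners cannot both exist, since $2(\gamma_2-\delta)>\gamma_3$. At $\theta=0$, the left side of (8) is therefore either $w_{kl}$ or a sum of the first type in (4). In both cases it is at most $-\delta$. Passing to $\theta$ changes it by at most $C\rho_0\le\delta/2$.

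**Step 2: little mass leaves the blocks.** From now on, all kernel entries are evaluated at $\theta$. On a block of size two, take $(a,b)$ from Lemma 1. On a singleton, take $a_k=b_k=K_{kk}$. These numbers are at least $c_0=e^{-3/\sigma^2}$. For irregular $k$, set $a_k=2/c_0$, and also $b_k=2/c_0$ if $y_k$ is present. For $z\in Z$, set $b_z=(2/c_0)\max_kK_{kz}^2$.

Call an entry $(k,l)$ *external* unless $k$ and $l$ lie in the same block. By Lemma 1(a), (8) and the definitions, every external entry satisfies $a_kb_l\ge(1+c)K_{kl}^2$. Since $|x_k(\theta)-x_k|\le1/4$, condition (1) gives

$$
\sum_{z\in Z}\max_k\big(1+|z-x_k(\theta)|^2\big)K_{kz}^2\le Cm. \tag{9}
$$

So the value of $(a,b)$ exceeds the sum of the block similarities by at most $C(D+m)$. That sum is at most $\Phi(\theta)$. Applying (6) to the optimal matrices, we obtain

$$
\sum_{\rm external}\mu^+_{kl}+\sum_{{\rm external},\ l\notin Z}\mu^-_{kl}\le C(D+m). \tag{10}
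$$

Moreover,

$$
2\pi_{kl}|y_l-x_k(\theta)|\le\mu^+_{kl}+\mu^-_{kl}K_{kl}^2|y_l-x_k(\theta)|^2.
$$

By (9) and (10), the external entries therefore contribute $O(D+m)$ to $S(\theta)$.

**Step 3: the score of a block.** Let $S_B$ be the contribution of the entries inside a block $B$. Let $\ell_B$ be the total external mass in the rows of $\mu^+$ and the columns of $\mu^-$ indexed by $B$. By (10), $\sum_B\ell_B\le C(D+m)$.

For $B=\{i\}$, clearly $|S_B-\phi_i(\theta)|\le C\ell_B$. For $B=\{i,j\}$, we claim that

$$
|S_B-\phi_i(\theta)-\phi_j(\theta)-\psi_{ij}|\le C\big(\ell_B+|\theta|/\tau+\mathbf 1\{|q_{ij}|\le\tau\}\big). \tag{11}
$$

The left side is bounded, so we may assume $\ell_B\le1/2$, $|q_{ij}|>\tau$ and $|\theta|\le c\tau$.

Let $m_k^+,m_l^-\in[1-\ell_B,1]$ be the row and column masses that remain in $B$. The restriction of the matrices to $B$ is optimal for these masses, since otherwise we could improve the full solution. So the restricted plan is optimal for the two-point problem with kernel $\sqrt{m_k^+m_l^-}\,K_{kl}$.

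The logarithm of this kernel is bounded, and it differs from that of the original kernel at $\theta=0$ by $O(\ell_B+|\theta|)$. The masses cancel in the ratio $K_{ii}K_{jj}/(K_{ij}K_{ji})$, and $\theta$ changes $q_{ij}$ by less than $\tau$. So both kernels lie in the same half-space. Lemma 1(b) and the Lipschitz continuity of $\phi_i,\phi_j$ give (11).

A nonzero $\psi_{ij}$ that does not belong to a block involves an irregular index. Summing over the blocks therefore gives

$$
\Big|S(\theta)-\sum_{i=1}^n\phi_i(\theta)-\sum\psi_{ij}\Big|\le C\big(D+m+P|\theta|/\tau\big).
$$

Finally, $|Df(u)-I|+|f(u)|\le C|u|$ implies

$$
\phi_i(\theta)=G_i^\top f(\xi_i)-G_i^\top G_i\theta+O\big(|\theta|(|\theta|+r_i)\big).
$$

The normalization in (A2) completes the proof. □

### B.2 Proof of Theorem 1

If $s$ is bounded below, the claim follows from $|\theta_{HD}|\le\rho$. So let $s$ be small, and set

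$$
\tau=e^{-0.05/s^2},\qquad \nu_2=e^{-(\gamma_2-\epsilon)/(2s^2)},\qquad \nu_3=e^{-(\gamma_3-\epsilon)/(2s^2)}.
$$

**Moments.** By chi-square tail bounds, a pair is coupled with probability at most $C\nu_2$, and an index is noisy with probability at most $C\nu_3$. For neighbors at distance $d\in[1,2]$, the variable $q_{ij}$ is $Normal(d^2,2s^2d^2)$. Hence

$$
\mathbb P(|q_{ij}|\le\tau)\le C\tau s^{-1}e^{-(1-\tau)^2/(4s^2)}\le Cs^{-1}e^{-0.3/s^2}\le C\nu_3.
$$

Each summand of $D$, $P$ and $\sum\psi_{ij}$ is independent of all but $C$ of the others. Therefore

$$
\mathbb ED^2\le C(n^2\nu_3^2+n\nu_3),\qquad \mathbb EP+\mathrm{Var}\,P+\mathbb E\Big|\sum(\psi_{ij}-\mathbb E\psi_{ij})\Big|^2\le Cn\nu_2.
$$

**Cancellation for pairs.** Write $\psi_{ij}=G_i^\top u_i+G_j^\top u_j$, where

$$
u_k=\sum_{l\in\{i,j\}}\pi_{kl}(y_l-x_k)-f(\xi_k)
$$

is computed from the two-point plan. The law of the two-point configuration is invariant under the isometries fixing $x_i$ and $x_j$. It is also invariant under the point reflection through their midpoint, combined with the exchange of labels. Since the plan is unique, it follows that

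$$
\mathbb Eu_i=-\mathbb Eu_j=\kappa_{ij}(x_i-x_j)
$$

for a scalar $\kappa_{ij}$. As $u_i$ is bounded and vanishes unless the pair is coupled, $|\kappa_{ij}|\le C\nu_2$. Thus

$$
|\mathbb E\psi_{ij}|=|\kappa_{ij}|\,\big|(G_i-G_j)^\top(x_i-x_j)\big|\le C\omega\nu_2.
$$

The vectors $f(\xi_i)-\xi_i$ are independent, centered and bounded by $Cr_i^3$. So $R=|U|+(D+m)/n$ satisfies

$$
\mathbb ER^2\le C\big(s^4/n+m^2/n^2+\nu_3^2+\omega^2\nu_2^2\big). \tag{12}
$$

**Solving the score equation.** Let $\mathcal G$ be the event that $V\le c_1$ and $P\le n\tau s$, where $c_1\le\rho/(4L)$ is a small constant. Gaussian concentration gives $\mathbb P(V>c_1)\le e^{-cn/s^2}$. Since $\nu_2\le e^{-0.16/s^2}$, Chebyshev's inequality gives

$$
\mathbb P(P>n\tau s)\le C\nu_2/(n\tau^2s^2)\le Cs^4/n.
$$

Hence $\mathbb P(\mathcal G^c)\le Cs^4/n$. Because $|\theta_{HD}|\le\rho$ and $\mathbb E|\theta_{LS}|^4\le Cs^4/n^2$, the event $\mathcal G^c$ contributes at most $Cs^4/n$ to the error.

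On $\mathcal G$, the last term in Lemma 3 is at most $|\theta|/2$, provided $\rho_0$, $c_1$ and $s$ are small. By (2),

$$
|\theta_{HD}|\le2|\theta_{LS}|+CR,\qquad\text{while}\quad|\theta_{LS}|\le LV\le\rho/4.
$$

If $|\theta_{HD}|=\rho$, then $R\ge c$, and so $|\theta_{HD}-\theta_{LS}|\le CR$. Otherwise the score vanishes, and Lemma 3 gives

$$
|\theta_{HD}-\theta_{LS}|\le CR+C|\theta_{HD}|(|\theta_{HD}|+V+s)\le CR+C|\theta_{LS}|(V+s).
$$

By the Cauchy–Schwarz inequality, $\mathbb E[|\theta_{LS}|^2(V+s)^2]\le Cs^4/n$. Together with (12), this proves the bound. Only (2) was used, so the bound also holds for zeros of the score. □

### B.3 Proof of Theorem 2

**The matrix $H$.** By (A1), $|J_j|\le C$ and $|H|\le Cn$. For a lower bound we compare $K$ with a band-limited kernel, a device familiar from scattered data interpolation (cf. [16]). For a real even Schwartz function $h(u)=\int\hat h(\zeta)e^{\mathrm i\zeta\cdot u}d\zeta$,

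$$
\mathcal Q_h(v):=-\sum_{i,j}v_i^\top\nabla^2h(x_i-x_j)v_j=\int\hat h(\zeta)\Big|\sum_j(v_j\cdot\zeta)e^{\mathrm i\zeta\cdot x_j}\Big|^2d\zeta.
$$

Take $h(u)=h_0(Au)$, where $\hat h_0\ge0$ is smooth, radial, nonzero and compactly supported. The diagonal blocks of $\mathcal Q_h$ equal $cA^2I$. Since $|\nabla^2h_0(u)|\le C|u|^{-N-1}$, the off-diagonal row sums are $O(A^{1-N})$. For a large constant $A$, we get $\mathcal Q_h(v)\ge c\sum|v_i|^2$. As $\hat K\ge c\hat h$, the same holds for $\mathcal Q_K$. Taking $v_i=G_i\theta$ gives $H\ge cnI$.

**Linearization.** When $\xi=0$, the function $F$ is a constant minus the squared kernel distance between $T_\theta X$ and $X$. Its Hessian at $0$ is then $-H$. The points $x_i(\theta)$ are $1/2$-separated, so $\sum_iK(x_i(\theta)-y)$ has bounded derivatives up to order three in $(\theta,y)$. Consequently,

$$
\nabla F(\theta)=\nabla F(0)-H\theta+O\big(n|\theta|(|\theta|+V)\big),
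$$

where

$$
\nabla F(0)=2\sum_{i,j}G_i^\top\big(\nabla K(x_i-y_j)-\nabla K(x_i-x_j)\big).
$$

Put $W=H^{-1}\nabla F(0)$, $\bar\theta=\mathbb EW$ and $B_j=H^{-1}J_j$. Then $W$ is a sum of independent terms. The $j$th term is a $(C/n)$-Lipschitz function of $\xi_j$ and equals $B_j\xi_j+O(r_j^2/n)$. Therefore

$$
|W|\le CV,\qquad \mathbb E\Big|W-\bar\theta-\sum_jB_j\xi_j\Big|^2\le\frac{Cs^4}n,\qquad (\mathbb E|W|^4)^{1/2}\le C\Big(\frac{s^2}n+|\bar\theta|^2\Big).
$$

Suppose $V\le c_1$, with $c_1$ small. The inequality $\theta_{KC}\cdot\nabla F(\theta_{KC})\ge0$ gives $|\theta_{KC}|\le C|W|<\rho$. So the gradient vanishes, and $|\theta_{KC}-W|\le CV|W|$. The complementary event has probability at most $e^{-cn/s^2}$. Altogether,

$$
\mathbb E\Big|\theta_{KC}-\bar\theta-\sum_jB_j\xi_j\Big|^2\le Cs^2\Big(\frac{s^2}n+|\bar\theta|^2\Big).
$$

Since $\sum_jB_jG_j=I$, the Gauss–Markov identity reads

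$$
\sum_jB_jB_j^\top=\frac In+\sum_j\Big(B_j-\frac{G_j^\top}n\Big)\Big(B_j-\frac{G_j^\top}n\Big)^\top. \tag{13}
$$

Taking traces gives the formula for the MSE. The bound $\chi\le C$ follows from $|B_j|\le C/n$.

**The bias.** Let $\tilde K(u)=\mathbb EK(u-\xi_1)$, which is again a radial Gaussian. Then $\nabla(\tilde K-K)(u)=\varphi(|u|)u$, with $|\varphi(r)|\le Cs^2e^{-cr^2}$. Symmetrizing in $i,j$ gives

$$
\mathbb E\nabla F(0)=\sum_{i,j}\varphi(|x_i-x_j|)\,(G_i-G_j)^\top(x_i-x_j)=O(ns^2\omega).
$$

Hence $|\bar\theta|\le Cs^2\omega$. □

### B.4 Proof of Theorem 3

**Step 1: one triangle.** Take orthonormal vectors $e,e'$ and a small $\eta\in(0,\epsilon)$. Put

$$
x_1=0,\qquad x_{2,3}=\sqrt{3/4+\eta}\;e\pm\tfrac12e'.
$$

The base has length $1$, and the legs have squared length $1+\eta$. Write $E_i,E_{ij},E_{123}$ for the HD similarities of the subproblems on these indices, and define

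$$
g=E_{123}-E_{12}-E_{13}-E_{23}+E_1+E_2+E_3,\qquad \Sigma=e\cdot(\xi_1+\xi_2+\xi_3).
$$

The map $(\xi_i,\xi_j,\xi_k)\mapsto(-\xi_j,-\xi_i,-\xi_k)$ preserves the noise law and $E_{ij}$, and it reverses the sign of $\Sigma$. So $\mathbb E[E_{ij}\Sigma]=0$. Likewise $\mathbb E[E_i\Sigma]=0$, using $\xi\mapsto-\xi$. Hence $\mathbb E[E_{123}\Sigma]=\mathbb E[g\Sigma]$. We shall show that, for small $s$,

$$
-\mathbb E[g\Sigma]\ge c\,e^{-(\gamma_3+\eta/4)/(2s^2)}. \tag{14}
$$

Consider the ball $\mathcal B=\{Q\le\gamma_3+\eta/3\}$ in the noise space, with $\gamma_3+\eta/3<5/9$. We have $\Gamma_2=\Gamma_3=\gamma_3+(1-1/\sqrt3)\eta>\gamma_3+\eta/3$. So on $\mathcal B$ all sums in (4) are negative, and so are the sums in (5) with $j=2,3$. Let

$$
\mathcal A=\mathcal B\cap\{w_{21}>0,\ w_{31}>0\}.
$$

On $\mathcal B\setminus\mathcal A$, all positive $w$'s therefore belong to a single pair $\{i,j\}$. Let $k$ be the third index. By Lemma 1(a) and (4), the dual solution of that pair, extended by $a_k=b_k=K_{kk}$, is feasible. So $E_{123}=E_{ij}+E_k$, $E_{ik}=E_i+E_k$ and $E_{jk}=E_j+E_k$. Thus $g=0$ on $\mathcal B\setminus\mathcal A$.

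As $\eta\to0$, compactness and the equality case of (5) show that $\mathcal A$ shrinks to the point $((\sqrt3-1)e,0,0)$. In the limit, $w_{21}=w_{31}=0$ and the other four $w$'s are less than $-1$. Fix $\eta$ so small that on $\mathcal A$ we have $\Sigma\ge1/2$, $w_{21},w_{31}<1/4$, and the other four $w$'s are less than $-1$.

On $\mathcal A$, apply (7) to the links $(x_l,y_1)$, $l=2,3$, with exponents $\alpha_l,\beta_l>0$. Keep the resulting $a_l,b_l$, and put

$$
a_1=K_{11}e^{-\beta},\quad b_1=K_{11}e^{\beta},\qquad\beta=\max(\beta_2,\beta_3).
$$

The diagonal constraints and the constraints at $(2,1),(3,1)$ hold by construction. The other four hold because every exponent is below $1/(4\sigma^2)$. Since $E_{23}=E_2+E_3$, weak duality gives

$$
g\le K_{11}\big(1-\cosh\min(\beta_2,\beta_3)\big)<0\quad\text{on }\mathcal A.
$$

At $\xi=(te,0,0)$, the numbers $w_{21}=w_{31}$ become positive as $t$ passes $t_\eta=\sqrt{3+4\eta}-\sqrt{1+2\eta}$. For small $\eta$,

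$$
t_\eta^2=\gamma_3+(6-10/\sqrt3)\eta+O(\eta^2)<\gamma_3+\eta/4.
$$

So $\mathcal A\cap\{Q<\gamma_3+\eta/4\}$ contains a fixed ball on which $g\Sigma\le-c$. This ball contributes at least the right side of (14) to $-\mathbb E[g\Sigma]$. The rest of $\mathcal B$ contributes with the same sign. As $g$ is bounded, the complement of $\mathcal B$ contributes $O(e^{-(\gamma_3+0.3\eta)/(2s^2)})$. This proves (14).

**Step 2: many triangles.** Take $\lfloor n/3\rfloor$ translates of the triangle and at most two single points. Place them at the positions $Mz$, where $z$ runs through the integer points nearest the origin. For $n\ge n_0(N)$ and large $M$, the resulting set $X$ satisfies (A1) and is well spread, with $\kappa$ depending only on $N$.

Let $M\to\infty$ with $n,s$ fixed. Then $\omega\to0$, because $R_X\to\infty$. For large $M$, Theorem 2 therefore gives $\mathrm{MSE}(\theta_{KC})\le Cs^2/n$.

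Also, the kernel entries between different clusters tend to zero, so $\Phi(0)$ tends to the sum of the cluster similarities. Single points contribute nothing to the next expectation, by symmetry. By dominated convergence and (14), for large $M$,

$$
-\mathbb E\Big[\Phi(0)\sum_le\cdot\xi_l\Big]\ge c\,n\,e^{-(\gamma_3+\epsilon)/(2s^2)}. \tag{15}
$$

**Step 3: from the score to the estimator.** Let $u=2S(0)/\sigma^2$. Let $v$ be the unit parameter vector of the translation along $e$, so that $G_iv=e$ for all $i$. The value $\Phi(0)$ is a Lipschitz function of the noise. Wherever it is differentiable, freezing the optimal matrices shows that

$$
u\cdot v=-\sum_le\cdot\nabla_{\xi_l}\Phi(0).
$$

By Gaussian integration by parts, $\mathbb E[u\cdot v]$ is $s^{-2}$ times the left side of (15).

With any matching matrices frozen, the similarity has Hessian bounded by $C_1n$, because $\sum\sqrt{\mu^+_{kl}\mu^-_{kl}}\le n$. For the same reason $|u|\le Cn$, and we enlarge $C_1$ so that $|u|\le C_1n\rho$. Freezing the matrices at $0$ gives

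$$
\Phi(\theta_{HD})\ge\Phi\big(u/(C_1n)\big)\ge\Phi(0)+|u|^2/(2C_1n).
$$

If $|\theta_{HD}|<\rho$, freezing them at $\theta_{HD}$ and using (2) gives

$$
\Phi(0)\ge\Phi(\theta_{HD})-C_1n|\theta_{HD}|^2/2.
$$

Hence $|\theta_{HD}|\ge|u|/(C_1n)$, and this also holds when $|\theta_{HD}|=\rho$. Jensen's inequality now yields

$$
\mathrm{MSE}(\theta_{HD})\ge c\,e^{-(\gamma_3+\epsilon)/s^2}.
$$

If $s^2\log n\ge\gamma_3+2\epsilon$, the right side is at least $c\,n^{-1+\epsilon}$, since $\gamma_3+2\epsilon<1$. This gives the last assertion. □
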